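# Between heSRPT and heLRPT: The Exact Trade-off of Mean Flow Time Against Makespan

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a batch of parallelizable jobs with known sizes and speedup $s(k)=k^p$, $0<p<1$, the policy heSRPT minimizes mean flow time and the policy heLRPT minimizes makespan. Each can be arbitrarily bad for the other's objective. We determine exactly how far the two guarantees can be combined. For every $p$ and every $\beta>1$, we find the least $R_p(\beta)$ such that every batch has a schedule within a factor $\beta$ of heSRPT's mean flow time and a factor $R_p(\beta)$ of heLRPT's makespan. For example, $R_{1/2}(\beta)=\sqrt{\beta\operatorname{artanh}(1/\beta)}$, so at $p=1/2$ the best common factor is $1.1996\ldots$. We also give an explicit one-parameter family of policies that minimizes mean flow time under every feasible limit on the makespan.

We then prove two lower bounds outside this model. With job-dependent concave speedups, staying within $1+\varepsilon$ of the optimal mean flow time costs a worst-case factor $(1+o(1))\ln\frac1\varepsilon/\ln\ln\frac1\varepsilon$ in makespan as $\varepsilon\to0$, and this is sharp. With speedup $k^p$ and arrivals, the best common factor for mean and maximum flow time is at least $2^{p/(1-p)}$. For offline schedules this is tight up to a factor $2/(1-p)$.

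## 1 Introduction

A batch of parallelizable jobs can be judged in two ways. The owners of individual jobs care about *mean flow time*, the average time at which a job completes. Anyone who needs all the results, or needs the servers back, cares about *makespan*, the time at which the last job completes.

Berg, Vesilo and Harchol-Balter [3] solve both problems when a job on $k$ servers runs at rate $k^p$. Their two policies pull in opposite directions. The flow time policy, heSRPT, gives the most servers to the shortest job. The makespan policy, heLRPT, gives the most servers to the longest job.

A data center can run only one schedule. We therefore ask how well a single schedule can match both optima. The answer is an exact curve, and we construct batches on which no policy can beat it.

### Prior Work

The makespan problem for $s(k)=k^p$ goes back to Prasanna and Musicus [8]; see also [6]. The flow time result of [3] was extended to weighted flow time in [4], and to a general common concave speedup in [7]. Both extensions require that smaller jobs have weights at least as large as those of larger jobs. Charging for makespan puts extra weight on the *largest* job, so neither applies. Vaze and Nair [11] give a constant-competitive policy for mean flow time with arrivals. These results each concern one of our two objectives.

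The closest work is on bicriteria existence theorems. Stein and Wein [10] show that a wide class of scheduling problems, which includes our batch model, has schedules within a factor 2 of both optima. They run the flow time optimum up to a breakpoint and then switch to the makespan optimum. Aslam, Rasala, Stein and Young [2] optimize the breakpoint. They obtain a factor $1+z$ for makespan and $e^z/(e^z-1)$ for mean flow time when $0<z\le1$, and hence the common factor $1.806$. In our model one can also give half of the servers to each policy, which yields the common factor $2^p$. We know of no earlier lower bound on the trade-off for $s(k)=k^p$.

With arrivals, Rasala, Stein, Torng and Uthaisombut [9] show that maximum flow time and mean weighted flow time cannot in general both be approximated within constant factors.

### Our Model

Except in Section 4, we use the model of [3]. There are $M$ jobs, all present at time 0, with known sizes $x_1\ge\dots\ge x_M>0$. The $N$ servers form one divisible resource. A policy gives job $i$ a share $\theta_i(t)\ge0$, where $\sum_i\theta_i(t)\le1$. We choose units so that $s(N)=1$, and so job $i$ runs at rate $\theta_i(t)^p$. Any share that a construction assigns to a finished job is left idle.

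Let $T_i$ be the flow time of job $i$, and let $F=\sum_iT_i$ and $T_{\max}=\max_iT_i$. We use the conjugate exponents

$$\alpha=\frac1p,\qquad c=\frac1{1-p},\qquad\text{so that}\quad cp=c-1,\quad (c-1)\alpha=c .$$

For a vector $a\ge0$ we always write $A_m=\|(a_1,\dots,a_m)\|_c$, with $A_0=0$. We write $y_+=\max(y,0)$.

Let $F^*$ be the minimum of $F$, and let $L$ be the minimum of $T_{\max}$. The feasible rate vectors form the nonnegative part of the unit $\ell_\alpha$ ball. Hence $L=\|x\|_\alpha$, which heLRPT attains with the constant shares $(x_i/L)^\alpha$.

We call a pair $(\beta,\rho)$ *attainable* if every instance has a policy with

$$F\le\beta F^*\qquad\text{and}\qquad T_{\max}\le\rho L .$$

### Why the Trade-off is Counter-intuitive

The conflict disappears at both ends of the range of $p$. At $p=1$, running the shortest job first optimizes both objectives. As $p\to0$ with the batch fixed, equal sharing approaches both optima.

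Small examples suggest that little happens in between. For two unit jobs and $p=1/2$, heSRPT has makespan $1+1/\sqrt3$, about 12% above the optimum $\sqrt2$. On the same jobs, heLRPT is within 4% of the optimal flow time.

Nevertheless, both losses are unbounded. For heLRPT this is easy to see: with one unit job and $M-1$ negligible jobs, $F/F^*$ approaches $M$. The failure of heSRPT is less visible, because it builds up over many scales of job size.

### Contributions

- We find the worst-case makespan of heSRPT, including its leading constant as $M\to\infty$ (Theorem 1).
- Our main result is a lower bound against all policies (Theorem 2) and a matching upper bound (Theorem 3). Together they determine all attainable pairs for every $0<p<1$.
- We derive the optimal policy under a makespan limit (Theorem 4). Its two extreme cases are heSRPT and heLRPT.
- For job-dependent concave speedups, we find the trade-off asymptotically as $\beta\to1$ (Theorem 5). For speedup $k^p$ with arrivals, we show that the best common factor for offline schedules is exponential in $1/(1-p)$ (Theorem 6).

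## 2 A Warm-up: The Makespan of heSRPT

Both policies of [3] keep the ratios between the shares of unfinished jobs constant, which is the scale-free property of that paper. For a vector $a>0$, let $P(a)$ be the policy that divides the system among the unfinished jobs in proportion to $a_i^c$.

**Lemma 1.** *Let $v_i=x_i/a_i^{c-1}$, and suppose that $v_1\ge\dots\ge v_M$. Put $v_{M+1}=T_{M+1}=0$. Under $P(a)$, we have $T_m-T_{m+1}=(v_m-v_{m+1})A_m^{c-1}$. Consequently,*

$$T_{\max}=\sum_m v_m\bigl(A_m^{c-1}-A_{m-1}^{c-1}\bigr),\qquad \sum_m(T_m-T_{m+1})A_m=a\cdot x .$$

*Proof.* While exactly the jobs $1,\dots,m$ remain, job $i$ runs at rate $(a_i/A_m)^{c-1}$. Its remaining size divided by $a_i^{c-1}$ therefore falls at rate $A_m^{1-c}$, which does not depend on $i$. So the jobs finish in the order $M,\dots,1$, possibly with ties, and the gaps are as stated. Summation by parts gives both formulas, using $v_m(A_m^c-A_{m-1}^c)=a_mx_m$ for the second. ∎

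For $\lambda\ge0$, define

$$h_k(\lambda)=\bigl((k+\lambda)^c-(k-1+\lambda)^c\bigr)^{1/c},\qquad h_k=h_k(0).$$

These numbers increase with $k$. The policy heSRPT is $P(h)$, for which $A_m=m$. By Lemma 1, its total flow time is $h\cdot x$.

**Theorem 1.** *Fix $0<p<1$. As $M\to\infty$, the supremum of $T_{\max}/L$ under heSRPT, over batches of $M$ jobs, is*

$$(1+o(1))\;p\left(\frac{\ln M}{1-p}\right)^{1-p}.$$

*Proof.* By Lemma 1, $T_{\max}=b\cdot x$, where

$$b_k=\frac{k^{c-1}-(k-1)^{c-1}}{(k^c-(k-1)^c)^p}\sim p\,c^{1-p}k^{p-1}\qquad(k\to\infty).$$

Since $b_k^c\sim cp^c/k$, Hölder's inequality gives $T_{\max}/L\le\|b\|_c\sim p(c\ln M)^{1-p}$. For the sizes $x_k=k^{-p}$, we have $b\cdot x\sim pc^{1-p}\ln M$ and $L\sim(\ln M)^p$, which matches this bound. ∎

## 3 The Exact Trade-off

Theorem 1 concerns a single policy. We now ask how much makespan an arbitrary policy can recover by giving up some flow time.

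### 3.1 Overview of Our Results

Throughout this section $0<p<1$. For $\beta>1$, define

$$R_p(\beta)=\left(1+c\int_0^\infty\bigl((1+u)^p-\beta u^p\bigr)_+^{\,c}\,du\right)^{1/c}.$$

The integrand is positive exactly when $u<U$, where $U=1/(\beta^\alpha-1)$.

We first show that no policy can beat this curve.

**Theorem 2 (Lower Bound).** *For every $\beta>1$ and every $\rho<R_p(\beta)$, there is a batch on which every policy with $F\le\beta F^*$ has $T_{\max}>\rho L$.*

Theorem 2 is proven in Section 3.3. The matching upper bound holds in a stronger form, one job at a time.

**Theorem 3 (Matching Upper Bound).** *Let $\beta>1$. For every batch and every policy, with flow times $T_i$, there is a policy whose flow times satisfy*

$$T_i'\le\min\{\beta T_i,\;R_p(\beta)L\}\qquad\text{for all }i .$$

Theorem 3 is proven in Section 3.4. Since the initial policy is arbitrary, the same guarantee holds with mean slowdown, any weighted flow time, or any monotone norm of the flow times in place of $F$.

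**Corollary.** *For $\beta>1$, the pair $(\beta,\rho)$ is attainable if and only if $\rho\ge R_p(\beta)$. Moreover:*

1. *$R_{1/2}(\beta)=\sqrt{\beta\operatorname{artanh}(1/\beta)}$.*
2. *For fixed $p$ and $\varepsilon\to0$, $R_p(1+\varepsilon)\sim p\,(c\ln\frac1\varepsilon)^{1-p}$. In particular, no pair $(1,\rho)$ is attainable.*
3. *For fixed $p$ and $\beta\to\infty$, $R_p(\beta)-1\sim\beta^{-1/p}\int_0^1(1-w^p)^c\,dw$.*

The three evaluations are in Appendix A.

Finally, we identify the best policy on each individual batch. Let $L_m=\|(x_1,\dots,x_m)\|_\alpha$. Given $\lambda\ge0$, choose an index $j$ that maximizes $L_j^\alpha/(j+\lambda)^c$. Define **heSRPT($\lambda$)** to be $P(a)$, where

$$a_i^c=\begin{cases}(j+\lambda)^c\,(x_i/L_j)^\alpha,& i\le j,\\[2pt] (i+\lambda)^c-(i-1+\lambda)^c,& i>j.\end{cases}$$

**Theorem 4 (Optimal Policy).** *The policy heSRPT($\lambda$) minimizes $F+\lambda T_{\max}$, and the minimum is*

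$$(j+\lambda)L_j+\sum_{k>j}h_k(\lambda)\,x_k .$$

*It equals heSRPT at $\lambda=0$ and heLRPT for all large $\lambda$. For every $D$ between $L$ and the makespan of heSRPT, some heSRPT($\lambda$) has makespan $D$ and minimizes $F$ subject to $T_{\max}\le D$.*

Theorem 4 is proven in Section 3.5. It shows that every attainable pair can be attained within this family.

### 3.2 Which Completion Times Are Feasible

All three proofs rest on a dual description of feasible deadlines. Working with nested sets of rate vectors is familiar from wireless scheduling [1].

**Lemma 2.** *Let $d_1\ge\dots\ge d_M\ge d_{M+1}=0$. Jobs of sizes $x_i$, not necessarily sorted, can be completed by the respective deadlines $d_i$ if and only if, for every $a\ge0$,*

$$a\cdot x\;\le\;\sum_m(d_m-d_{m+1})A_m\;=\;\sum_m d_m(A_m-A_{m-1}).$$

*Proof.* During $[d_{m+1},d_m)$, only work on jobs $1,\dots,m$ is useful. Their possible rate vectors form the set

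$$\mathcal K_m=\{y\ge0:\ \|y\|_\alpha\le1,\ y_i=0\text{ for }i>m\}.$$

This set is compact, convex, and closed under decreasing coordinates toward zero. So the deadlines can be met exactly when $x$ lies in the Minkowski sum $\sum_m(d_m-d_{m+1})\mathcal K_m$.

By separation, this holds exactly when $a\cdot x\le\sum_m(d_m-d_{m+1})\max_{y\in\mathcal K_m}a\cdot y$ for all real vectors $a$. Replacing $a$ by $a_+$ leaves the right side unchanged and cannot decrease the left side. For $a\ge0$, the maximum over $\mathcal K_m$ is $A_m$ by the duality of $\ell_\alpha$ and $\ell_c$. ∎

**Lemma 3.** *Let $x_1\ge\dots\ge x_M$ and $\lambda\ge0$. If $a\ge0$ satisfies $A_m\le m+\lambda$ for all $m$, then every policy has $F+\lambda T_{\max}\ge a\cdot x$.*

*Proof.* Suppose that $i<k$ but $T_i<T_k$. The remaining size of job $i$ minus that of job $k$ is nonnegative at time 0 and negative at time $T_i$. It therefore vanishes at some time before $T_i$. Exchanging the two jobs' shares from that time on exchanges their completion times.

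Each exchange reduces the number of inversions, so we may assume that $T_1\ge\dots\ge T_M$. Lemma 2 with $d=T$ then gives

$$a\cdot x\le\sum_m(T_m-T_{m+1})(m+\lambda)=F+\lambda T_{\max}.\qquad∎$$

### 3.3 The Lower Bound

The hard batch has one long job and many short jobs. We choose the short sizes so that Hölder's inequality is asymptotically tight against the vector $a-\beta h$, where $a$ is the certificate that we use in Lemma 3.

*Proof of Theorem 2.* Write $R=R_p(\beta)$, and let

$$\varphi(u)=c^{1/c}\bigl((1+u)^p-\beta u^p\bigr),\qquad 0\le u\le U .$$

This function is continuous and decreasing, with $\varphi(U)=0$. By definition, $R^c=1+\int_0^U\varphi^c$. For an integer $n\ge c$, take the batch

$$x_1=1,\qquad x_k=n^{-p}\varphi(k/n)^{c-1}\quad(2\le k<Un).$$

The sizes are sorted, because $x_2\le(c/n)^p\le1$. Let $S_n=\sum_{2\le k<Un}\varphi(k/n)^c$. As $n\to\infty$, the Riemann sums $S_n/n$ converge to $R^c-1$. Hence

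$$L=(1+S_n/n)^p\longrightarrow R^{c-1}.$$

Set $\lambda=n+1$, $a_1=n+2$, and $a_k=c^{1/c}(n+k)^p$ for $k\ge2$. By convexity,

$$a_k^c=c(n+k)^{c-1}\le(n+k+1)^c-(n+k)^c\qquad(k\ge2).$$

Summing gives $A_m\le m+\lambda$, so Lemma 3 applies.

We also have $F^*\le h\cdot x$, where $h_1=1$ and $h_k\le c^{1/c}k^p$. Thus $a_k-\beta h_k\ge n^p\varphi(k/n)$ for $k\ge2$. Every policy with $F\le\beta F^*$ therefore satisfies

$$(n+1)T_{\max}\;\ge\;(a-\beta h)\cdot x\;\ge\;n+2-\beta+S_n .$$

The resulting lower bound on $T_{\max}$ tends to $R^c$. The lower bound on $T_{\max}/L$ tends to $R^c/R^{c-1}=R$, and so it exceeds $\rho$ for large $n$. ∎

### 3.4 The Matching Upper Bound

The constructions of [2, 10] splice two schedules together. Our argument works on the dual side instead. We split each test vector of Lemma 2 into two parts. The given policy pays for one part, and the optimal makespan pays for the other.

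**Lemma 4.** *Let $a\ge0$, $\lambda\ge0$ and $\beta>1$. Let $a'\ge0$ be the vector whose prefix norms are $A_m'=(A_m-\lambda)_+$. Then*

$$\|(a-\beta a')_+\|_c\le\lambda R_p(\beta).$$

*Proof.* If $\lambda=0$, then $a'=a$ and the left side is zero. Suppose that $\lambda>0$. Put $f(v)=v^p$ and $g(v)=(v-\lambda)_+^p$. Let $\|\cdot\|_{(m)}$ be the $L^c$ norm on $[A_{m-1},A_m]$ for the measure $c\,dv$.

Since $cp=c-1$, integration gives $\|f\|_{(m)}=a_m$ and $\|g\|_{(m)}=a_m'$. Minkowski's inequality, applied to $f\le\beta g+(f-\beta g)_+$, now gives

$$(a_m-\beta a_m')_+\le\|(f-\beta g)_+\|_{(m)} .$$

Taking $c$-th powers and summing over $m$, we obtain

$$\|(a-\beta a')_+\|_c^c\le c\int_0^\infty\bigl(v^p-\beta(v-\lambda)_+^p\bigr)_+^{\,c}\,dv=\lambda^cR_p(\beta)^c .$$

For the last equality, the interval $[0,\lambda]$ contributes $\lambda^c$, and on the rest we substitute $v=\lambda(1+u)$. ∎

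*Proof of Theorem 3.* Write $R=R_p(\beta)$. Relabel the jobs so that $T_1\ge\dots\ge T_M$, and set $d_m=\min\{\beta T_m,RL\}$. Let $j$ be the number of jobs with $\beta T_m\ge RL$. We check the condition of Lemma 2 for these deadlines.

Fix $a\ge0$. Put $\lambda=A_j$, and take $a'$ from Lemma 4. The increment $A_m'-A_{m-1}'$ is zero for $m\le j$, and it equals $A_m-A_{m-1}$ for $m>j$. The given policy meets the deadlines $T_m$, so Lemma 2 yields

$$\beta\,a'\cdot x\le\sum_{m>j}\beta T_m(A_m-A_{m-1})=\sum_{m>j}d_m(A_m-A_{m-1}).$$

By Hölder's inequality and Lemma 4,

$$(a-\beta a')_+\cdot x\le A_j\,RL=\sum_{m\le j}d_m(A_m-A_{m-1}).$$

Since $a\le\beta a'+(a-\beta a')_+$, adding these two bounds proves the condition. ∎

### 3.5 Finding the Optimal Policy

For sorted completion times, $F+\lambda T_{\max}$ is a weighted flow time with weights $(1+\lambda,1,\dots,1)$. Inserting these weights into the formula of [4] can make job 1 finish before job 2, which invalidates the formula. We repair this by pooling the $j$ largest jobs, as one pools adjacent violators in isotonic regression.

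*Proof of Theorem 4.* Put $Q_m=L_m^\alpha/(m+\lambda)^c$, so that $j$ maximizes $Q_m$. In the notation of Lemma 1, $v_i^\alpha=x_i^\alpha/a_i^c$. This equals $Q_j$ for $i\le j$. For $i>j$ it equals $x_i^\alpha/h_i(\lambda)^c$, which is nonincreasing in $i$. If $j<M$, then

$$Q_{j+1}=\frac{L_j^\alpha+x_{j+1}^\alpha}{(j+\lambda)^c+h_{j+1}(\lambda)^c}\le Q_j$$

implies $v_{j+1}^\alpha\le Q_j$. So Lemma 1 applies, and $T_1=\dots=T_j$.

For $m\ge j$ we have $A_m=m+\lambda$. Lemma 1 therefore gives

$$F+\lambda T_{\max}=\sum_m(T_m-T_{m+1})A_m=a\cdot x .$$

For $m<j$ we have $A_m^c=L_m^\alpha/Q_j\le(m+\lambda)^c$. By Lemma 3, no policy does better. The stated value follows from $\sum_{i\le j}a_ix_i=v_1A_j^c=(j+\lambda)L_j$.

Next, $a$ does not depend on the choice of maximizer. Indeed, if $j'>j$ and $Q_{j'}=Q_j$, then the inequalities $x_i^\alpha/h_i(\lambda)^c\le Q_j$ must all be equalities for $j<i\le j'$. Both choices then give $a_i^c=x_i^\alpha/Q_j$ for all $i\le j'$.

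Each index is a maximizer on a closed set of values of $\lambda$, and $a$ is continuous on that set. Thus $a$ is continuous in $\lambda$, and by Lemma 1 so is the makespan.

At $\lambda=0$ we have $Q_m\le m^{1-c}x_1^\alpha\le Q_1$, so $j=1$ and $a=h$. As $\lambda\to\infty$, we have $\lambda^cQ_m\to L_m^\alpha$, which is strictly increasing in $m$. So eventually $j=M$, and the policy is heLRPT.

By continuity, every intermediate makespan $D$ occurs for some $\lambda$. A policy with makespan at most $D$ and smaller $F$ would have smaller $F+\lambda T_{\max}$, which is impossible. ∎

## 4 Other Speedups and Arrivals

The limitations listed in [3] are general speedups, job-dependent speedups and arrivals. We now show how much worse the trade-off becomes when these are allowed.

### 4.1 Concave Speedup Functions

Let job $i$ run at rate $s_i(\theta_i)$, where $s_i$ is continuous, concave and nondecreasing, with $s_i(0)=0<s_i(1)$. All jobs are still present at time 0, and $F^*$ and $L$ denote the two optima. Let $R_{\rm conc}(\beta)$ be the infimum of those $\rho$ for which $(\beta,\rho)$ is attainable over this class of instances.

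**Theorem 5.** *Let $\Lambda=\ln(1/\varepsilon)$. As $\varepsilon\to0$,*

$$R_{\rm conc}(1+\varepsilon)=(1+o(1))\,\frac{\Lambda}{\ln\Lambda}.$$

*A common speedup $k^p$ with $p=1/\ln\Lambda$ already forces a factor $(1/e-o(1))\Lambda/\ln\Lambda$.*

*Proof.* See Appendix B. ∎

So, for schedules with nearly optimal flow time, power laws are the worst concave speedups up to a factor $e$.

### 4.2 Jobs That Arrive Over Time

Return to $s(k)=k^p$, and let job $i$ be released at time $r_i$. Its flow time $T_i$ is its completion time minus $r_i$. Now $L$ denotes the optimal maximum flow time. We allow policies to know the entire input, so the lower bound also applies to online policies.

**Theorem 6.** *Let $0<p<1$ and $q=(1-p)/p$, and allow release times.*

1. *If $(\beta,\rho)$ is attainable, then $\beta^{-q}+\rho^{-q}\le1$.*
2. *Suppose that $\rho$ is a positive integer and $(\beta/(2c))^{-q}+\rho^{-q}\le1$. Then for every policy there is an offline policy with $T_i'\le\min\{\beta T_i,\rho L\}$ for all $i$.*

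*In particular, the best common factor lies between $2^{c-1}=2^{p/(1-p)}$ and $c\,2^c$.*

*Proof.* See Appendix C. ∎

## 5 Discussion and Evaluation

### 5.1 What is heSRPT($\lambda$) Doing?

For integer $\lambda$, imagine adding $\lambda$ phantom jobs that are longer than every real job, and running heSRPT. The $j$ longest real jobs then pool their shares with those of the phantoms and divide the pool by heLRPT. Every other job keeps its heSRPT share.

The resulting policy is scale-free. Unlike heSRPT, it is not size-invariant in general, since both $j$ and the division of the pool depend on the sizes.

### 5.2 Numerical Evaluation

The table evaluates the closed form for $p=1/2$.

| Flow time factor $\beta$ | 1.001 | 1.01 | 1.1 | 1.2 | 1.5 | 2 |
|---|---|---|---|---|---|---|
| Makespan factor $R_{1/2}(\beta)$ | 1.95 | 1.64 | 1.29 | 1.20 | 1.10 | 1.05 |

Giving up 1% in mean flow time reduces the worst-case makespan factor from unbounded to about $1.64$. The two factors are equal at the root $\beta=1.1996\ldots$ of $\beta\tanh\beta=1$. For comparison, splitting the servers evenly guarantees $\sqrt2$, and the general theorem of [2] guarantees $1.806$.

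Arrivals change the scale of the conflict. The exponents fitted to PARSEC benchmarks in [3] are $0.69$, $0.82$ and $0.89$. For a batch, the best common factor is below 2 in each case. With arrivals, Theorem 6 shows that it exceeds 4, 23 and 270, respectively.

### 5.3 Limitations

The curve $R_p$ is a worst case over batches of unbounded size. A particular batch may allow a better trade-off, which Theorem 4 computes.

The results of Section 4 are less complete. Theorem 5 is asymptotic as $\beta\to1$, and it leaves a gap of a factor $e$ when all jobs must share one speedup function. The upper bound in Theorem 6 is offline, requires integer $\rho$, and loses a factor $2c$ in $\beta$.

## 6 Conclusion

The optimal policies for mean flow time and for makespan are the two ends of one explicit family, heSRPT($\lambda$). For batches with speedup $k^p$, this family attains the curve $R_p(\beta)$, and batches with one long job and many short jobs show that no policy can guarantee more. In a batch, both objectives can be served well at once. With arrivals, the worst-case cost of serving both grows exponentially in $1/(1-p)$.

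## Appendix A: Evaluating the Curve

**Part 1.** Let $p=1/2$, so that $c=2$ and $1+U=\beta^2U$. Expanding the square and integrating gives

$$\int_0^U(\sqrt{1+u}-\beta\sqrt u)^2du=U+\frac{1+\beta^2}2U^2-\frac\beta2\Bigl[(2U+1)\sqrt{U(1+U)}-\operatorname{arsinh}\sqrt U\Bigr].$$

Here $\sqrt{U(1+U)}=\beta U$, $2U+1=(1+\beta^2)U$, and $\operatorname{arsinh}\sqrt U=\operatorname{artanh}(1/\beta)$. The integral is therefore $\frac12(\beta\operatorname{artanh}(1/\beta)-1)$.

**Part 2.** Let $\beta=1+\varepsilon$. Then $U\le p/\varepsilon$, and $U\sim p/\varepsilon$ whenever $\varepsilon/p\to0$. We have $(1+u)^p-\beta u^p\le\min\{1,pu^{p-1}\}$. So, for $U\ge1$,

$$R_p(\beta)^c\le1+c+cp^c\ln U .$$

For the other direction, fix $0<\eta<1/2$, and let $1/\eta\le u\le\eta U$. Then

$$(1+u)^p-u^p\ge p(1+u)^{p-1}\ge(1-\eta)pu^{p-1},\qquad \varepsilon u^p\le\eta pu^{p-1}.$$

The integrand is thus at least $(1-2\eta)^cp^c/u$ on this interval. Whenever $\eta^2U\ge1$, this gives

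$$R_p(1+\varepsilon)\ge(1-2\eta)\,p\,\bigl(c\ln(\eta^2U)\bigr)^{1-p}.\tag{1}$$

Let $\varepsilon\to0$ and then $\eta\to0$.

**Part 3.** Substitute $u=\beta^{-\alpha}w$. The integrand is at most 1 and is supported on $[0,\beta^\alpha U]$, where $\beta^\alpha U\to1$. It converges pointwise to $(1-w^p)_+^c$. Hence $R_p(\beta)^c-1\sim c\beta^{-\alpha}\int_0^1(1-w^p)^c\,dw$, and the claim follows. ∎

## Appendix B: Proof of Theorem 5

**Upper bound.** Let $K\ge2$ be an integer, and let $\beta=1/(1-K^{-K})$. Given a policy $\theta$ with flow times $T_i$, we construct a policy with $T_i'\le\min\{\beta T_i,KL\}$. This suffices, because $\beta\le1+\varepsilon$ holds for some $K=(1+o(1))\Lambda/\ln\Lambda$.

Normalize $L=1$. Averaging a makespan-optimal policy over $[0,1]$ gives constant shares $\gamma_i$ with $\sum_i\gamma_i\le1$. By concavity, $s_i(\gamma_i)\ge x_i$.

Define the slowed allocation $y_i(t)=\theta_i(t/\beta)/\beta$, which vanishes after time $\beta T_i$. It uses a total share of at most $1/\beta$. Since $s_i(\theta/\beta)\ge s_i(\theta)/\beta$, it completes job $i$ by time $\beta T_i$.

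Call $[k-1,k)$ *slot* $k$. Put job $i$ in class $k\le K$ if $\beta T_i\in(k-1,k]$, and in class $K+1$ if $\beta T_i>K$. Let $\Gamma_k$ be the sum of $\gamma_i$ over class $k$. Define

$$z_1=K^{-K},\qquad z_{k+1}=\min\{1,\;z_k/\Gamma_{k+1}\},$$

where the minimum is 1 if $\Gamma_{k+1}=0$. This sequence is nondecreasing. If $z_{K+1}<1$, then the AM–GM inequality would give

$$z_{K+1}=\frac{K^{-K}}{\Gamma_2\cdots\Gamma_{K+1}}\ge1 .$$

Hence $z_{K+1}=1$.

Give a job of class 1 the allocation $y_i(t)$. Give a job of class $k\ge2$ the allocation $(1-z_k)y_i(t)$, plus an extra share $z_k\gamma_i$ throughout slot $k-1$. By concavity, the latter job receives at least $(1-z_k)x_i+z_kx_i$ work by time $\beta T_i$. Jobs of class $K+1$ finish by time $K$, since $z_{K+1}=1$.

It remains to check capacity. In the interior of slot $k$, the slowed allocation serves only classes $k$ and higher. After scaling, it uses at most $1-z_k$. For $k=1$ this holds because $1/\beta=1-z_1$, and for $k\ge2$ it holds because $z$ is nondecreasing. The extra shares in slot $k$ total $z_{k+1}\Gamma_{k+1}\le z_k$. So the policy is feasible.

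**Lower bound.** Fix $0<\eta<1/2$ and an integer $K\ge2$. Put $B=\lceil5K/\eta\rceil$ and

$$\psi(u)=\min\{Ku,\;1-\eta+\eta u,\;1\}.$$

For $k=1,\dots,K$, class $k$ consists of $n_k=B^{K-k}$ unit jobs with speedup $\theta\mapsto\psi(n_k\theta)$.

Giving each class a share $1/K$, divided equally, shows that $L\le1/(1-\eta)$. Running class $k$ alone in slot $k$ shows that

$$F^*\le F_0:=\sum_kk\,n_k\le2B^{K-1}.$$

Now consider any policy. Charge a price $\eta n_l$ per unit of share and time in slot $l\le K$, and charge nothing after time $K$. We claim that if a class-$k$ job finishes at time $T$ and pays $Y$ in total, then

$$w(T-k)+Y\ge\eta\qquad\text{for }w\in\{1,2\}.\tag{2}$$

Write $u=n_k\theta$ for the job's scaled share. In a slot $l<k$, the job pays at rate $\eta B^{k-l}u\ge5(k-l)\psi(u)$. In slot $k$, it pays at rate $\eta u\ge\psi(u)-1+\eta$. Let $y$ be the work it receives before slot $k$, and let $z$ be the work it receives during slot $k$. Its rate of work never exceeds 1. There are three cases.

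- If $T\le k-1$, put $l=\lceil T\rceil$. Then $Y\ge5(k-l)\ge2(k-l+1)+1\ge w(k-T)+\eta$.
- If $k-1<T\le k$, put $\delta=k-T$. Then $y\ge\delta$ and $z=1-y$. So $Y\ge5y+z-(1-\eta)(1-\delta)\ge4\delta+\eta$.
- If $T>k$, then $T-k\ge1-y-z$ and $Y\ge5y+z-1+\eta$. So $T-k+Y\ge\eta$.

In each case (2) follows.

Sum (2) over all jobs, taking $w=2$ for the single job of class $K$ and $w=1$ for the others. The payments total at most $\eta\sum_ln_l$, which is the sum of the right sides. Hence

$$F+T_{\max}\ge F_0+K .$$

If $\varepsilon<B^{1-K}/2$, then $F\le(1+\varepsilon)F^*$ implies $F<F_0+1$. It follows that $T_{\max}>K-1\ge(1-\eta)(K-1)L$. For small $\varepsilon$, we may take $K=\lfloor(1-\eta)\Lambda/\ln\Lambda\rfloor$. Letting $\eta\to0$ proves the lower bound.

**Common power laws.** Apply (1) with $p=1/\ln\Lambda$. Then $\ln(\eta^2U)\sim\Lambda$ and $\Lambda^{-p}=1/e$. Theorem 2 gives the last claim. ∎

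## Appendix C: Proof of Theorem 6

Note that $q=\alpha-1=1/(c-1)$. By Jensen's inequality, a job of size $x_i$ with flow time $T_i$ satisfies

$$\int\theta_i(t)\,dt\ge x_i^\alpha\,T_i^{-q}.\tag{3}$$

**Part 1.** Fix integers $H,K,n\ge2$. Release one *large* job of size 1 at each of the times $0,1,\dots,H-1$. Release $n$ *small* jobs of size $n^{-p}/K$ at each multiple of $1/K$ in $[0,H)$.

One policy shares the system equally within each group of small jobs, finishing the group in time $1/K$. It runs the large jobs one at a time, in order of release, after time $H$. Hence $F^*\le nH+H(H+1)$.

A second policy gives each small job the share $K^{-\alpha}/n$, so that its flow time is 1. The small jobs then use a total share of at most $K^{-q}$. The large jobs run in order of release on the share $1-K^{-q}$. Hence

$$1\le L\le1+H\bigl((1-K^{-q})^{-p}-1\bigr).$$

Suppose that some policy has $F\le\beta F^*$ and $T_{\max}\le\rho L$. It finishes all jobs by time $H+\rho L$. Sum (3) over all jobs, using the convexity of $T^{-q}$ for the $nKH$ small jobs. This gives

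$$H(\rho L)^{-q}+H\left(\frac{\beta F^*}{nH}\right)^{-q}\le H+\rho L .$$

Divide by $H$, let $n,K\to\infty$, and then let $H\to\infty$.

**Part 2.** We build two allocations and add them. The first uses a total share of at most $\rho^{-q}$ and has maximum flow time at most $\rho L$. The second uses at most $\sigma=(2c/\beta)^q$ and gives job $i$ flow time at most $\beta T_i$. By hypothesis their sum is feasible, and it satisfies both bounds.

*The first allocation.* Let $\gamma(t)$ be a policy with maximum flow time $L$. Give job $i$ the share

$$\rho^{-\alpha}\sum_{l=0}^{\rho-1}\gamma_i(t-lL).$$

For a fixed job, the $\rho$ terms have disjoint supports, and each completes $x_i/\rho$ work. The total share is at most $\rho^{1-\alpha}=\rho^{-q}$.

*The second allocation.* Let $J_i=[r_i,r_i+\beta T_i)$. The hypothesis forces $\beta>1$, so the given policy $\theta$ serves job $i$ only within $J_i$. Cut $\bigcup_iJ_i$ into cells at all endpoints of the $J_i$. Integrals without a domain are over this union.

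Consider the allocations that are constant on cells and complete each job $i$ within $J_i$, with no limit on capacity. The vectors that dominate the total share of such an allocation form a closed, convex, upward-closed set. Suppose that this set does not contain the constant vector $\sigma$. By separation, there is a price function $\pi\ge0$, constant on cells, for which the infimum cost of these allocations exceeds $\sigma\int\pi$. This stays true if we add a small constant to $\pi$, so assume that $\pi>0$. We will exhibit an allocation of cost at most $\sigma\int\pi$.

Put $g=\pi^{-1/q}$. Let $g_i$ be the average of $g$ over $J_i$, and let $w(t)=\max\{1/g_i:t\in J_i\}$. Run job $i$ at rate $x_ig(t)/\int_{J_i}g$ during $J_i$. By (3), the total cost is

$$\sum_ix_i^\alpha(\beta T_ig_i)^{-q}\le\beta^{-q}\int\sum_i\theta_i(t)\,g_i^{-q}\,dt\le\beta^{-q}\int w^q .$$

It remains to show that $\int w^q\le(2c)^q\int\pi$. This is a norm inequality of the kind known for the minimal operator of Cruz-Uribe and Neugebauer [5]. We include the covering argument in order to track the constant.

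For $y>0$, the set $E_y=\{w>y\}$ is the union of those $J_i$ with $g_i<1/y$. A minimal subfamily with the same union covers each point at most twice. Hence

$$\int_{E_y}g\le\frac2y\,|E_y| .$$

Multiply by $(q+1)y^q$ and integrate over $y>0$. Since $(q+1)/q=c$, we obtain $\int w^{q+1}g\le2c\int w^q$. Hölder's inequality now gives

$$\int w^q\le\Bigl(\int w^{q+1}g\Bigr)^{\frac q{q+1}}\Bigl(\int g^{-q}\Bigr)^{\frac1{q+1}}\le\Bigl(2c\int w^q\Bigr)^{\frac q{q+1}}\Bigl(\int\pi\Bigr)^{\frac1{q+1}} .$$

All these integrals are finite, so $\int w^q\le(2c)^q\int\pi$. This contradicts the choice of $\pi$, and so the second allocation exists.

**The common factor.** Part 1 with $\beta=\rho$ gives $\beta\ge2^{1/q}=2^{c-1}$. Part 2 applies with $\beta=c\,2^c$ and $\rho=\lceil2^{c-1}\rceil\le\beta$. ∎
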